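# The Exact Worst-Case Dwell Time of an LMI-Based Consensus Protocol with Switching Directed Topologies

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the dwell time required by a standard consensus protocol for linear multi-agent systems whose topology switches among $p$ directed graphs, each containing a spanning tree. The coupling strength is fixed above the threshold needed for fixed topologies. The worst case is taken over all agents, of arbitrary state and input dimensions, and over all solutions of the design linear matrix inequality (LMI) with a given decay rate. The critical dwell time is characterized by LMIs in the Laplacians alone, and it equals the critical average dwell time. For two graphs, it is exactly the optimized multiple Lyapunov function bound, which uses one quadratic form per graph. For $p$ graphs, that bound is too large by a factor of at most $p/2$, and this factor is sharp for every $p$. As an example, moving the root between the ends of a directed path at fixed coupling strength requires a worst-case dwell time linear in the number of agents.

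## I. INTRODUCTION

In cooperative control, links fail and leadership passes from one agent to another, so the communication topology of a multi-agent system is seldom fixed. A protocol that achieves consensus on each topology separately may fail when they alternate. The usual remedy is to keep each topology for a minimum time, called the dwell time [1], or to impose this restriction on average [2].

Dwell time conditions for double integrators with directed topologies are given in [3]. General linear agents were treated by Wen and Ugrinovskii [4], who allowed unstable open-loop dynamics and spanning trees with different roots. Their feedback gain comes from an LMI with decay rate $\beta$, and a Lyapunov matrix $Q^{(i)}$ is attached to each graph. Consensus follows if the dwell time exceeds $\beta^{-1}\ln\overline\lambda_{\max}$, where $\overline\lambda_{\max}$ is the largest eigenvalue of the matrices $(Q^{(i)})^{-1}Q^{(j)}$. Later sufficient conditions use topology-dependent average dwell times [5], refined multiple Lyapunov functions [6], or joint connectivity [7]. Arbitrary switching has been handled for undirected graphs [8] and with dynamic compensators [9].

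Bounds of the form $\beta^{-1}\ln\overline\lambda_{\max}$ appear to be very conservative. They use only quadratic functions, which do not suffice even for first-order consensus algorithms [10]. They restrict these functions to Kronecker products, and they charge the worst possible jump at every switching. The converse theorems for dwell time [11] and average dwell time [12] instead use general norms on the state space of a given system, and the two notions lead to different thresholds [12].

The bound in [4] has a special feature, however: it depends on the agents only through $\beta$. This paper asks for the best bound with that feature. Given the graphs, $\beta$, and a coupling strength large enough for each fixed graph, what is the least dwell time that works for every agent and every solution of the design LMI? The answers are as follows.

1. A periodic switching signal works for all such designs if and only if its period is at least a number determined by a cyclic system of LMIs. The order of the graphs enters this condition, but their individual durations do not.
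2. The critical dwell time and the critical average dwell time coincide. For two graphs they equal the bound of [4], once it is optimized over the $Q^{(i)}$ and a superfluous factor 2 is removed from its coupling condition.
3. For $p$ graphs the optimized bound is at most $p/2$ times the critical value, and the constant $p/2$ cannot be lowered.

These results concern the whole class of designs. The agents that prove necessity are fully actuated, and no bound on their dimension is claimed.

The main task is to turn an infeasible LMI into a finite-dimensional, time-invariant agent that loses consensus. Semidefinite duality first gives a time-varying agent, by steering a Gram matrix along straight segments. A similar device is used for quantum query algorithms in [13]. The time dependence is then absorbed into the state, as in Howland's method [14], and a Szegő-type trace formula [15] shows that instability survives truncation to finite dimension. The principle that a quadratic certificate becomes necessary when the class of systems is rich enough is familiar from robust control [16], Paulsen's similarity theorem [17], and the spectral radius of Shalit and Shamovich [18]. Those results concern a single scaling or similarity and involve no dwell time.

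Section II formulates the problem. Section III contains the results and their proofs. Examples are worked out in Section IV, and conclusions are drawn in Section V.

Matrices are real unless stated otherwise. The symbols $\top$, $*$, $\otimes$, $\rho(\cdot)$, $\|\cdot\|$ and $\|\cdot\|_F$ denote the transpose, conjugate transpose, Kronecker product, spectral radius, Euclidean or induced norm, and Frobenius norm. Inequalities between symmetric matrices refer to the semidefinite order, and $\mathbf 1$ is a vector of ones.

## II. PRELIMINARIES AND PROBLEM FORMULATION

### A. Preliminaries

Consider $p\ge2$ weighted directed graphs on the nodes $1,\dots,N$, with Laplacians $\mathcal L^{(1)},\dots,\mathcal L^{(p)}$. Put $d=N-1\ge 1$. Following [4], let
$$\Xi=[I_d,\,-\mathbf 1],\qquad \Pi=[I_d,\,0]^\top,\qquad \widehat{\mathcal L}^{(i)}=\Xi\mathcal L^{(i)}\Pi .$$
If the $i$th graph contains a directed spanning tree, the eigenvalues of $\widehat{\mathcal L}^{(i)}$ are the nonzero eigenvalues of $\mathcal L^{(i)}$. This matrix is then antistable, meaning that all its eigenvalues have positive real part [3].

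A switching signal $\sigma:[0,\infty)\to\{1,\dots,p\}$ is piecewise constant and right continuous. It has *dwell time* $\tau$ if its switching instants are at least $\tau$ apart. It has *average dwell time* $\tau$, with chatter bound $N_0$, if every interval of length $t$ contains at most $N_0+t/\tau$ switching instants.

A *word* is a finite sequence $w=(w_1,\dots,w_m)$ in $\{1,\dots,p\}$, with repetitions allowed. A $T$-periodic signal *follows* $w$ if $\sigma=w_k$ on $[t_k,t_{k+1})$ for some $0=t_1<\dots<t_{m+1}=T$.

### B. Problem formulation

The agents and the protocol are
$$\dot x_i=Ax_i+Bu_i,\qquad u_i=\alpha K\sum_{j=1}^N a_{ij}(t)(x_j-x_i),$$
where $a_{ij}(t)$ are the weights of graph $\sigma(t)$. The disagreement vector $e=(\Xi\otimes I)x$ obeys
$$\dot e=\big(I_d\otimes A-\alpha\widehat{\mathcal L}^{(\sigma(t))}\otimes BK\big)e. \tag{1}$$
Consensus means that all solutions of (1) tend to zero. The numbers $\alpha,\beta>0$ are fixed.

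**Definition 1.** An *admissible design* is a triple $(A,B,P)$, of any state and input dimensions, such that $P>0$ and
$$AP+PA^\top-BB^\top+\beta P<0. \tag{2}$$
Its gain is $K=\frac12B^\top P^{-1}$.

This is the design of [4]. The problem is to find the dwell times for which every admissible design achieves consensus. The following assumption is in force throughout.

**Assumption 1.** Each graph contains a directed spanning tree, and $\alpha$ is large enough that each matrix $H_i=\alpha\widehat{\mathcal L}^{(i)}-I_d$ is antistable.

**Remark 1.** If some $H_i$ has an eigenvalue with negative real part, no dwell time works. Indeed, the scalar design $P=1$, $A=(B^2-\beta-1)/2$ fails on that fixed graph when $B$ is large.

Three known facts will be used.

**Lemma 1** (Berger–Wang [19]). Let $\Sigma$ be a bounded set of square matrices of the same order, and let $\Sigma^m$ be the set of products of $m$ of them. Then
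$$\lim_{m\to\infty}\sup_{F\in\Sigma^m}\|F\|^{1/m}=\limsup_{m\to\infty}\sup_{F\in\Sigma^m}\rho(F)^{1/m}.$$

**Lemma 2** ([20, Ch. 4]). The geometric mean $X\#Y=X^{1/2}(X^{-1/2}YX^{-1/2})^{1/2}X^{1/2}$ of positive definite matrices is monotone in each argument. For $a,b>0$ and invertible $F$, it satisfies
$$(aX)\#(bY)=\sqrt{ab}\,(X\#Y),\qquad F^\top(X\#Y)F=(F^\top XF)\#(F^\top YF).$$

Let $\mathcal P_\ell$ be the $L^2$-orthogonal projection onto the vector-valued trigonometric polynomials of period $T$ and degree at most $\ell$. For a bounded measurable $T$-periodic square matrix function $f$, define the Toeplitz operator $\mathcal T_\ell(f)v=\mathcal P_\ell(fv)$ on these polynomials. The next lemma is classical (cf. [15]), and its short proof is included.

**Lemma 3.** For such functions $f_1,\dots,f_q$ of the same order,
$$\lim_{\ell\to\infty}\frac{\operatorname{tr}\big(\mathcal T_\ell(f_1)\cdots\mathcal T_\ell(f_q)\big)}{2\ell+1}=\frac1T\int_0^T\operatorname{tr}(f_1\cdots f_q)\,d\theta .$$

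*Proof.* In the Fourier basis, the diagonal blocks of $\mathcal T_\ell(f)$ equal the mean of $f$. This settles $q=1$. Next,
$$\mathcal T_\ell(fg)-\mathcal T_\ell(f)\mathcal T_\ell(g)=\mathcal P_\ell f(I-\mathcal P_\ell)g\mathcal P_\ell .$$
The Fourier coefficients $\hat g_k$ are square summable, so
$$\|(I-\mathcal P_\ell)g\mathcal P_\ell\|_F^2=\sum_k\min\{|k|,2\ell+1\}\,\|\hat g_k\|_F^2=o(\ell).$$
Since $\|\mathcal T_\ell(f)\|\le\sup\|f\|$, induction shows that $\mathcal T_\ell(f_1)\cdots\mathcal T_\ell(f_q)-\mathcal T_\ell(f_1\cdots f_q)$ has Frobenius norm $o(\sqrt\ell)$. Its order is $O(\ell)$, so its trace is $o(\ell)$. ∎

## III. MAIN RESULTS

### A. Consensus under periodic switching

For an admissible design, put $z=(I\otimes P^{-1/2})e$ and
$$M=\tfrac12P^{-1/2}BB^\top P^{-1/2},\qquad S=P^{-1/2}AP^{1/2}-M+\tfrac\beta2I .$$
Then $M\ge0$, inequality (2) says that $S+S^\top<0$, and (1) becomes
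$$\dot z=\big(-\tfrac\beta2I+I\otimes S-H_{\sigma(t)}\otimes M\big)z. \tag{3}$$

By Assumption 1, the cones
$$\mathcal K_i=\{Q>0:\ H_i^\top Q+QH_i\ge0\}$$
are nonempty. For a word $w$ of length $m$, let $\mu(w)$ be the infimum of the numbers $\nu>0$ for which the LMIs
$$Q_k\in\mathcal K_{w_k},\qquad Q_{k+1}\le\nu Q_k\quad(k=1,\dots,m),\qquad Q_{m+1}=Q_1 \tag{4}$$
are feasible. Clearly $1\le\mu(w)<\infty$, and $\mu(w)$ can be computed by bisection.

**Theorem 1.** Suppose that Assumption 1 holds and that $\sigma$ is $T$-periodic and follows a word $w$ of length $m$. Over all admissible designs, the supremum of the spectral radius of the transition matrix of (1) on $[0,T]$ is
$$e^{-\beta T/2}\mu(w)^{m/2},$$
and it is not attained. Hence every admissible design achieves consensus under $\sigma$ if and only if
$$\beta T\ge m\ln\mu(w). \tag{5}$$
If (5) fails, then (1) has an exponentially growing solution for some admissible design with $P=I$ and $B$ invertible.

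The proof rests on three lemmas. By an *$i$-factor* we mean a forward transition matrix of a system
$$\dot z=\big(I\otimes S(t)-H_i\otimes M(t)\big)z \tag{6}$$
with continuous coefficients satisfying $S(t)+S(t)^\top\le0$ and $M(t)\ge0$. The first lemma is the usual multiple Lyapunov function estimate.

**Lemma 4.** The $i$-factors of a given order form a bounded set. If $F_k$ is a $w_k$-factor for $k=1,\dots,m$, all of the same order, then $\rho(F_m\cdots F_1)\le\mu(w)^{m/2}$.

*Proof.* For $Q\in\mathcal K_i$, the derivative of $z^\top(Q\otimes I)z$ along (6) is
$$z^\top\big[Q\otimes(S+S^\top)-(H_i^\top Q+QH_i)\otimes M\big]z\le0 .$$
Thus no $i$-factor increases this form, which gives boundedness. If (4) holds, it follows that $F_m\cdots F_1$ multiplies $z^\top(Q_1\otimes I)z$ by at most $\nu^m$. ∎

The second lemma shows that this estimate is sharp when the coefficients may vary in time.

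**Lemma 5.** Let $0<r<\mu(w)^{m/2}$. There are continuous $d\times d$ matrix functions $S_k(s)=-S_k(s)^\top$ and $M_k(s)\ge0$ on $[0,1]$ whose $w_k$-factors $F_k$ over $[0,1]$ satisfy $\rho(F_m\cdots F_1)>r$.

*Proof.* Choose $\kappa=\nu^m$ with $r^2<\kappa<\mu(w)^m$. The system
$$H_{w_k}^\top Q_k+Q_kH_{w_k}>0\ \ (k\le m),\qquad Q_k-Q_{k+1}>0\ \ (k<m),\qquad \kappa Q_m-Q_1>0$$
has no symmetric solution. Otherwise $Q_k>0$ by Lyapunov's theorem, and the matrices $\nu^kQ_k$ would satisfy (4) with $\nu<\mu(w)$.

The left-hand sides therefore range over a subspace that misses the open cone of positive definite tuples. By separation, this subspace is orthogonal to a nonzero positive semidefinite tuple. Denote its components for the three groups of inequalities by $W_k$, $R_{k+1}$ and $R_1$, respectively. Setting the coefficient of each $Q_k$ to zero gives
$$R_{k+1}=R_k-H_{w_k}W_k-W_kH_{w_k}^\top\quad(k=1,\dots,m),\qquad R_{m+1}:=\kappa R_1. \tag{7}$$

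We claim that $R_1\ne0$. Suppose that $R_k=0$, and take $Q>0$ with $H_{w_k}^\top Q+QH_{w_k}=I$. Then (7) gives $\operatorname{tr}(QR_{k+1})=-\operatorname{tr}W_k$, so $R_{k+1}=W_k=0$. Hence $R_1=0$ would make the whole tuple zero.

For $\varepsilon>0$ and $s\in[0,1]$, define
$$X_k(s)=\big((1-s)R_k+sR_{k+1}+\varepsilon I\big)^{1/2},$$
$$M_k=X_k^{-1}W_kX_k^{-1},\qquad S_k^\top=X_k^{-1}\big(\dot X_k+H_{w_k}X_kM_k\big).$$
Then $M_k\ge0$. Also $S_k$ is skew-symmetric, because by (7)
$$X_k(S_k^\top+S_k)X_k=\tfrac{d}{ds}(X_k^2)+H_{w_k}W_k+W_kH_{w_k}^\top=0 .$$
By construction $\dot X_k=X_kS_k^\top-H_{w_k}X_kM_k$. This is equation (6) for the vector obtained by stacking the rows of $X_k$. With this identification, $\Phi_\varepsilon=F_m\cdots F_1$ maps $(R_1+\varepsilon I)^{1/2}$ to $(\kappa R_1+\varepsilon I)^{1/2}$.

By Lemma 4, $\Phi_\varepsilon$ has a limit point as $\varepsilon\to0$. That limit has the eigenvector $R_1^{1/2}\neq0$ with eigenvalue $\sqrt\kappa>r$. The spectral radius is continuous, so $\rho(\Phi_\varepsilon)>r$ for some $\varepsilon>0$. ∎

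The third lemma removes the time dependence.

**Lemma 6.** Let $\sigma$ be as in Theorem 1, and let $0<r<\mu(w)^{m/2}$. There are constant matrices $S=-S^\top$ and $M\ge0$ such that the transition matrix on $[0,T]$ of
$$\dot z=\big(I\otimes S-H_{\sigma(t)}\otimes M\big)z \tag{8}$$
has spectral radius greater than $r$.

*Proof.* The agent will carry an internal clock. We first show that growth remains visible after averaging over the offset $\theta$ between this clock and $\sigma$.

*Step 1: averaging over the offset.* Take $S_k,M_k,F_k$ from Lemma 5, and fix $\bar t_k\in(t_k,t_{k+1})$. For small $h>0$, define $T$-periodic functions $S^h,M^h$ by
$$S^h(\bar t_k+hs)=h^{-1}S_k(s),\qquad M^h(\bar t_k+hs)=h^{-1}M_k(s)\qquad(0\le s\le1),$$
and by zero on the rest of the period. They consist of $m$ pulses of width $h$. Put
$$G_t(\theta)=I\otimes S^h(t+\theta)-H_{\sigma(t)}\otimes M^h(t+\theta).$$
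Let $\Psi_h(\theta)$ be the transition matrix of $\dot y=G_t(\theta)y$ on $[0,T]$. It has order $d^2$. The integral $\int_0^T\|G_t(\theta)\|\,dt$ is bounded uniformly in $h$ and $\theta$, and hence so is $\Psi_h(\theta)$.

Exclude the finitely many $\theta$ modulo $T$ for which some $\bar t_k-\theta$ is congruent to some $t_j$. For any other $\theta$ and all sufficiently small $h$, each shifted pulse lies inside one interval $(t_j,t_{j+1})$. Rescaling time within the pulses shows that $\Psi_h(\theta)$ then equals a matrix $\Psi(\theta)$ independent of $h$. This matrix depends only on the order of the pulses and on the intervals containing them. Thus $\Psi$ is constant on each of finitely many arcs, and it equals $F_m\cdots F_1$ on the arc containing $0$. Consequently,
$$a_j:=\frac1T\int_0^T\operatorname{tr}\Psi(\theta)^j\,d\theta=\sum_l\pi_l\lambda_l^j ,$$
where the sum is finite, the $\lambda_l$ are distinct, all $\pi_l$ are positive, and some $|\lambda_l|>r$.

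The function $\sum_{j\ge0}a_j\zeta^j=\sum_l\pi_l/(1-\lambda_l\zeta)$ therefore has a pole in $|\zeta|<1/r$. Hence $|a_j|>d^2r^j$ for some $j\ge1$. Fix this $j$. By bounded convergence, we can also fix $h>0$ such that
$$\Big|\frac1T\int_0^T\operatorname{tr}\Psi_h(\theta)^j\,d\theta\Big|>d^2r^j. \tag{9}$$

*Step 2: a finite-dimensional clock.* Take as the agent's state space the $\mathbf R^d$-valued trigonometric polynomials in $\theta$ of period $T$ and degree at most $\ell$, with an $L^2$-orthonormal basis. On this space $\Omega=d/d\theta$ is skew-symmetric, $e^{t\Omega}$ is translation by $t$, and $e^{T\Omega}=I$. Define
$$S=\mathcal T_\ell(S^h)-\Omega,\qquad M=\mathcal T_\ell(M^h).$$
Then $S=-S^\top$ and $M\ge0$.

Since $e^{t\Omega}\mathcal T_\ell(f)e^{-t\Omega}=\mathcal T_\ell(f(\cdot+t))$, the substitution $y=(I\otimes e^{t\Omega})z$ turns (8) into $\dot y=\mathcal T_\ell(G_t)y$. These two $T$-periodic systems have the same transition matrix $\Theta_\ell$ on $[0,T]$. The Peano–Baker series gives
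$$\Theta_\ell^{\,j}=I+\sum_{q\ge1}\ \int_{jT>s_1>\dots>s_q>0}\mathcal T_\ell(G_{s_1})\cdots\mathcal T_\ell(G_{s_q})\,ds .$$

Take traces and divide by $2\ell+1$. The $q$th integrand is then bounded by $d^2c^q$, where $c=\sup_{t,\theta}\|G_t(\theta)\|$, and its domain has volume $(jT)^q/q!$. Lemma 3, dominated convergence, and the corresponding series for $\Psi_h(\theta)^j$ yield
$$\lim_{\ell\to\infty}\frac{\operatorname{tr}\Theta_\ell^{\,j}}{2\ell+1}=\frac1T\int_0^T\operatorname{tr}\Psi_h(\theta)^j\,d\theta .$$
On the other hand, $|\operatorname{tr}\Theta_\ell^{\,j}|\le d^2(2\ell+1)\rho(\Theta_\ell)^j$. By (9), $\rho(\Theta_\ell)>r$ for all large $\ell$. ∎

*Proof of Theorem 1.* For an admissible design, choose $\delta>0$ with $S+S^\top\le-\delta I$. Lemma 4, applied with $S+\frac\delta2I$, bounds the spectral radius for (3) by $e^{-(\beta+\delta)T/2}\mu(w)^{m/2}$. This is strictly less than the claimed supremum.

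Conversely, let $0<r<\mu(w)^{m/2}$ and take $S,M$ from Lemma 6. For $\eta>0$, put
$$A=S+M-\tfrac\beta2I,\qquad B=(2M+\eta I)^{1/2},\qquad P=I .$$
The left-hand side of (2) equals $-\eta I$, so this design is admissible, and $B$ is invertible. As $\eta\to0$, the coefficient matrices of (1) tend to those of (8) minus $\frac\beta2I$. For small $\eta$, the spectral radius for (1) therefore exceeds $e^{-\beta T/2}r$. This identifies the supremum.

The remaining assertions follow because a periodic linear system is asymptotically stable exactly when this spectral radius is below one, and has an exponentially growing solution when it exceeds one. ∎

**Remark 2.** The failing designs are not badly chosen solutions of (2). In each of them, $P^{-1}$ is the stabilizing solution of the linear-quadratic Riccati equation for $(A+\frac\beta2I,B)$, with state weight $\eta I$ and input weight $I$.

### B. The critical dwell time

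Define
$$\mu^*=\sup_w\mu(w),\qquad \overline\mu=\inf_{Q^{(i)}\in\mathcal K_i}\ \max_{i\ne j}\lambda_{\max}\big((Q^{(i)})^{-1}Q^{(j)}\big),$$
and put $\tau^*=\beta^{-1}\ln\mu^*$ and $\overline\tau=\beta^{-1}\ln\overline\mu$. The choice $Q_k=Q^{(w_k)}$ in (4) shows that $0\le\tau^*\le\overline\tau<\infty$.

**Remark 3.** In [4], the matrices $Q^{(i)}$ satisfy
$$(\widehat{\mathcal L}^{(i)})^\top Q^{(i)}+Q^{(i)}\widehat{\mathcal L}^{(i)}>2c_iQ^{(i)},$$
and $\alpha>2/\min_ic_i$. If the last condition is relaxed to $\alpha>1/\min_ic_i$, the permitted matrices form a dense subset of $\mathcal K_i$. Thus $\overline\tau$ is the bound of [4, Corollary 1], optimized under the relaxed condition.

**Theorem 2.** Suppose that Assumption 1 holds. For $\tau>0$, the following are equivalent.

(i) $\tau\ge\tau^*$.

(ii) For every admissible design and every $N_0$, system (1) is exponentially stable, uniformly over the signals with average dwell time $\tau$ and chatter bound $N_0$.

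(iii) Every admissible design achieves consensus under every signal with dwell time $\tau$.

(iv) Every admissible design achieves consensus under every periodic signal that switches only at multiples of $\tau$.

*Proof.* The implications (ii) ⇒ (iii) ⇒ (iv) are immediate. If (iv) holds, apply Theorem 1 to the signal that holds each letter of a word $w$ for time $\tau$. This gives $\beta\tau\ge\ln\mu(w)$ for every $w$, which is (i).

Assume (i). Fix an admissible design and $\delta>0$ with $S+S^\top\le-\delta I$. Let
$$\Sigma=\Big\{\exp\Big(t\big(I\otimes(S+\tfrac\delta2I)-H_i\otimes M\big)\Big):\ t\ge0,\ 1\le i\le p\Big\}.$$
By Lemma 4, $\Sigma$ is bounded and $\rho(F)\le(\mu^*)^{m/2}\le e^{\beta\tau m/2}$ for $F\in\Sigma^m$. By Lemma 1, there is a constant $c$ such that
$$\|F\|\le c\,e^{(\beta+\delta/2)\tau m/2}\qquad(F\in\Sigma^m,\ m\ge1).$$
The transition matrix of (3) over an interval of length $t$ is $e^{-(\beta+\delta)t/2}F$, where $F\in\Sigma^m$ and $m\le N_0+1+t/\tau$. Its norm is therefore at most $c'e^{-\delta t/4}$, with $c'$ independent of the signal. ∎

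**Corollary 1.** Suppose that Assumption 1 holds and $p=2$. Then $\tau^*=\overline\tau$. If the two graphs alternate with durations $\tau_1,\tau_2>0$, every admissible design achieves consensus if and only if $\tau_1+\tau_2\ge2\overline\tau$.

*Proof.* For $w=(1,2)$, the definitions give $\mu(w)=\overline\mu$. Now use $\mu^*\le\overline\mu$ and Theorem 1. ∎

**Remark 4.** For a single switched system, stability under dwell time $\tau$ does not imply stability under average dwell time $\tau$ [12]. Theorem 2 shows that this distinction disappears for the class of admissible designs. A particular design in the class may still tolerate dwell times below $\tau^*$.

### C. The cost of using one Lyapunov matrix per graph

In (4), the same graph may receive different matrices at different visits. The next theorem determines how much is lost by forbidding this.

**Theorem 3.** Under Assumption 1,
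$$\tau^*\le\overline\tau\le\frac p2\,\tau^*. \tag{10}$$
For every $p\ge3$, all $\alpha,\beta>0$ and every $0<\vartheta<p/2$, there are $p$ weighted complete directed graphs, on sufficiently many nodes, that satisfy Assumption 1 and have $\overline\tau>\vartheta\tau^*>0$.

*Proof of (10).* A matrix $Q>0$ belongs to $\mathcal K_i$ if and only if $F^\top QF\le Q$ for all $F=e^{-tH_i}$, $t\ge0$. By Lemma 2, $\mathcal K_i$ is therefore closed under geometric means.

Let $\nu>\mu^*$, and solve (4) for the words $(1,2,\dots,p)$ and $(p,\dots,2,1)$. This gives $X_i,Y_i\in\mathcal K_i$ with
$$X_j\le\nu^{s}X_i,\qquad Y_j\le\nu^{p-s}Y_i$$
whenever $j-i\equiv s \pmod p$ and $1\le s\le p-1$. Hence the matrices $Q^{(i)}=X_i\#Y_i\in\mathcal K_i$ satisfy $Q^{(j)}\le\nu^{p/2}Q^{(i)}$ for all $i\ne j$. Let $\nu\downarrow\mu^*$.

*Proof of sharpness.* The construction uses the fact that any word needs, on average, at least $p/2$ steps to reach a letter chosen at random among those different from the current one.

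*Step 1: the matrices.* Fix $\nu>1$ and an integer $L\ge3$, and put
$$\phi=\frac1{p-1}\sum_{j=1}^{p-1}\nu^{-j}<1,\qquad g=(2\phi^{L-2})^{-1/2}.$$
Let $\Gamma$ be the set of sequences $\gamma\in\{1,\dots,p\}^L$ with $\gamma_1=\gamma_L=3$ and $\gamma_l\ne\gamma_{l-1}$ for $2\le l\le L-1$.

Consider a complex space with orthonormal basis $v_{\gamma,l}$, where $\gamma\in\Gamma$ and $0\le l\le L$. Call $v_{\gamma,0}$ and $v_{\gamma,L}$ *end vectors*. Let $U$ be diagonal, with distinct entries of modulus one at the end vectors and zeros elsewhere. Define
$$a=|\Gamma|^{-1/2}\sum_\gamma v_{\gamma,0},\qquad b=|\Gamma|^{-1/2}\sum_\gamma v_{\gamma,L},\qquad E_i=\sum_{(\gamma,l):\,\gamma_l=i}v_{\gamma,l}\,v_{\gamma,l-1}^*,$$
$$C_1=E_1+g\,ab^*,\qquad C_2=E_2+U,\qquad C_i=E_i\quad(i\ge3).$$

Since $\gamma_1=\gamma_L=3$, the matrices $E_1$ and $E_2$ involve no end vectors. The sums defining $C_1$ and $C_2$ are thus orthogonal direct sums. The matrices $E_i$ and $ab^*$ are nilpotent, so $\rho(C_i)\le1$. Let $\mathcal C_i$ be the set of Hermitian $Q\ge0$ with $C_i^*QC_i\le Q$, and write $Q[v]=v^*Qv$.

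*Step 2: for every word $w$, there are positive definite $Q_k\in\mathcal C_{w_k}$ with $Q_{k+1}\le\nu Q_k$ cyclically.*

Extend $w$ periodically. Put $D_k(\gamma,L)=0$. For $l<L$, let $D_k(\gamma,l)$ be the least value of $k_L-k$ over the indices $k\le k_{l+1}\le\dots\le k_L$ with $w_{k_j}=\gamma_j$ for all $j>l$. If there are no such indices, put $D_k(\gamma,l)=\infty$. Let $Q_k$ be diagonal, with
$$Q_k[v_{\gamma,l}]=\max\{\nu^{-D_k(\gamma,l)},\ \phi^{L-2}\}.$$
These matrices are periodic in $k$, and $D_k\le D_{k+1}+1$ gives $Q_{k+1}\le\nu Q_k$.

If $w_k=\gamma_l$, then $D_k(\gamma,l-1)=D_k(\gamma,l)$. Hence $E_{w_k}^*Q_kE_{w_k}\le Q_k$. Clearly $U^*Q_kU\le Q_k$. It remains to check that $g^2Q_k[a]\,bb^*\le Q_k$. Since $Q_k[v_{\gamma,L}]=1$, it suffices to show that $g^2Q_k[a]\le1$.

Draw $\gamma$ uniformly from $\Gamma$, and choose $k_1,k_2,\dots$ successively as small as possible. This choice attains $D_k(\gamma,0)$. For $2\le l\le L-1$, condition on $\gamma_1,\dots,\gamma_{l-1}$, with $k_{l-1}$ finite. Then $\gamma_l$ is uniform over the $p-1$ letters other than $w_{k_{l-1}}$. Their waiting times $k_l-k_{l-1}$ are distinct positive integers or infinite, so the conditional mean of $\nu^{-(k_l-k_{l-1})}$ is at most $\phi$.

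The mean of $\nu^{-D_k(\gamma,0)}$ is therefore at most $\phi^{L-2}$. It follows that $Q_k[a]\le2\phi^{L-2}=g^{-2}$, as required.

*Step 3: if $Q^{(i)}\in\mathcal C_i$ are not all zero and $Q^{(j)}\le\lambda Q^{(i)}$ for all $i,j$, then $\lambda^{L+3}\ge g^2$.*

Put $Q=Q^{(2)}$, which is nonzero. Since $C_{\gamma_l}v_{\gamma,l-1}=v_{\gamma,l}$, we have $Q^{(\gamma_l)}[v_{\gamma,l}]\le Q^{(\gamma_l)}[v_{\gamma,l-1}]$. Chaining these inequalities gives
$$Q[v_{\gamma,l}]\le\lambda^{l+1}Q[v_{\gamma,0}]. \tag{11}$$

The positive semidefinite matrix $Q-C_2^*QC_2$ has zero diagonal entries at the end vectors, so its entries between end vectors vanish. Because the entries of $U$ there are distinct, the block of $Q$ on the end vectors is diagonal. Thus $Q[a]$ and $Q[b]$ are the averages of $Q[v_{\gamma,0}]$ and $Q[v_{\gamma,L}]$, respectively. By (11) and $Q\neq0$, we have $Q[a]>0$. Finally, $C_1b=ga$, so
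$$g^2Q[a]\le\lambda Q^{(1)}[ga]\le\lambda Q^{(1)}[b]\le\lambda^2Q[b]\le\lambda^{L+3}Q[a].$$

*Step 4: realization by graphs.* For $0<s<1$, the matrices $Z_i=(I-sC_i)(I+sC_i)^{-1}$ are antistable, and
$$(I+sC_i)^*(Z_i^*Q+QZ_i)(I+sC_i)=2(Q-s^2C_i^*QC_i). \tag{12}$$
Regard $Z_i$ as a real matrix of order $d=2(L+1)|\Gamma|$, put $N=d+1$, and define
$$\mathcal L^{(i)}=\alpha^{-1}\big(I_N-N^{-1}\mathbf 1\mathbf 1^\top+\varepsilon\,\Pi Z_i\Xi\big).$$
For small $\varepsilon>0$, this matrix has zero row sums and negative off-diagonal entries. It is therefore the Laplacian of a weighted complete directed graph. Since $\Xi\mathbf 1=0$ and $\Xi\Pi=I$, we get $H_i=\varepsilon Z_i$, so Assumption 1 holds.

By (12), $\mathcal K_i$ consists of the positive definite real quadratic forms $q$ with $q(sC_iv)\le q(v)$ for all $v$. Step 2 thus gives $\mu^*\le\nu$.

In computing $\overline\mu$, only Hermitian forms need be considered, because replacing each $q(v)$ by $q(v)+q(\sqrt{-1}\,v)$ preserves all the inequalities. Normalize the sum of their traces to one and pass to a convergent subsequence as $s\to1$. Step 3 then gives
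$$\liminf_{s\to1}\overline\mu\ge g^{2/(L+3)} .$$

Now $\ln(1/\phi)/\ln\nu\to p/2$ as $\nu\downarrow1$, and $g^{2/(L+3)}\to1/\phi$ as $L\to\infty$. Choosing first $\nu$, then $L$, and then $s$, we obtain $\overline\mu>\nu^\vartheta\ge(\mu^*)^\vartheta$. In particular $\overline\tau>0$, so $\tau^*>0$ by (10). ∎

## IV. EXAMPLES

A feature of [4] is that the root of the spanning tree may change. The cost of such a change can now be quantified. Consider $N\ge3$ agents on a path with unit weights. In the first graph, each agent $k>1$ receives information from agent $k-1$. In the second, each agent $k<N$ receives information from agent $k+1$. Assumption 1 then reads $\alpha>1$.

**Corollary 2.** For these two graphs and $\alpha>1$,
$$2(N-2)\ln\frac{\alpha}{\alpha-1}-\ln(N-2)-2\ \le\ \beta\tau^*\ \le\ 2(N-2)\max\Big\{0,\ \ln\frac{\alpha\cos(\pi/N)}{\alpha-1}\Big\}.$$
The upper bound is an equality for $N=3$. Moreover, $\tau^*=0$ if and only if $\alpha\ge1/(1-\cos(\pi/N))$.

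*Proof.* By Corollary 1, $\beta\tau^*=\ln\overline\mu$, and $\overline\mu$ is invariant under a common change of coordinates. In the coordinates $x_{k+1}-x_k$,
$$H_1=\alpha(\xi I-J),\qquad H_2=H_1^\top,\qquad \xi=1-1/\alpha,$$
where $J$ is the lower shift matrix of order $N-1$. The largest eigenvalue of $J+J^\top$ is $2\cos(\pi/N)$.

Let $s=\min\{1,\xi/\cos(\pi/N)\}$ and $Q=\operatorname{diag}(s^{2k-N})_{k=1}^{N-1}$. Then $Q^{1/2}JQ^{-1/2}=sJ$, so $Q\in\mathcal K_1$ and $Q^{-1}\in\mathcal K_2$. Hence $\overline\mu\le s^{-2(N-2)}$, which is the upper bound.

Next let $F=e^{-t(\xi I-J)}$. Lemma 4, with scalar $S=0$ and $M=1$, gives $\overline\mu\ge\rho(F^\top F)=\|F\|^2$. If $\xi<\cos(\pi/N)$, then $\|F\|>1$ for small $t>0$. Together with the upper bound, this proves the criterion for $\tau^*=0$.

With $q=N-2$, the lower left entry of $F$ is $e^{-\xi t}t^q/q!$. Take $t=q/\xi$ and use $q!\le e\,q^{q+1/2}e^{-q}$. This gives $\|F\|\ge\xi^{-q}/(e\sqrt q)$, which is the lower bound.

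For $N=3$, use instead the Cayley transform
$$F=(\alpha\xi I-H_1)(\alpha\xi I+H_1)^{-1}=J/(2\xi).$$
As in (12), $F$ increases no form in $\mathcal K_1$, and $F^\top$ increases no form in $\mathcal K_2$. The argument of Lemma 4 gives $\overline\mu\ge\|F\|^2=(2\xi)^{-2}$. Since also $\overline\mu\ge1$, the upper bound is attained. ∎

Thus, at fixed coupling strength, repeatedly reversing the path requires a worst-case dwell time of
$$\frac{2N}{\beta}\ln\frac{\alpha}{\alpha-1}+O(\ln N).$$
The restriction disappears exactly when $\alpha$ reaches a value asymptotic to $2N^2/\pi^2$.

A change of root can also cost nothing. In the aircraft example of [4], the two reduced Laplacians are block lower triangular. Their diagonal blocks are $I_2,\,1,\,2$ and $\left(\begin{smallmatrix}2&-1\\1&0\end{smallmatrix}\right),\,1,\,2$, respectively. One real similarity therefore makes both matrices lower triangular with diagonal $(1,1,1,2)$, and a diagonal scaling makes their off-diagonal entries arbitrarily small. So $\mathcal K_1\cap\mathcal K_2\neq\emptyset$, and $\tau^*=0$ for every $\alpha>1$. The bound $0.4002$ reported in [4] comes entirely from the particular choice of $Q^{(1)}$ and $Q^{(2)}$.

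## V. CONCLUSIONS

Under Assumption 1, the least dwell time that guarantees consensus for all designs satisfying (2) has been determined, together with an exact criterion for each periodic signal. For two topologies, the optimized multiple Lyapunov function bound cannot be improved without further information about the design. For $p$ topologies it can be improved by a factor of at most $p/2$, and this factor is sharp. The necessity proofs use agents with unrestricted numbers of states and inputs. The corresponding threshold for single-input agents, or for agents of a prescribed order, is left open.

## REFERENCES

[1] A. S. Morse, Supervisory control of families of linear set-point controllers, Part 1: Exact matching, *IEEE Trans. Automatic Control*, vol. 41, 1996.

[2] J. P. Hespanha and A. S. Morse, Stability of switched systems with average dwell-time, *Proc. 38th IEEE Conf. Decision and Control*, 1999.

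[3] W. Ren and R. W. Beard, *Distributed Consensus in Multi-vehicle Cooperative Control*, Springer, 2008.

[4] G. Wen and V. Ugrinovskii, Distributed consensus of linear multi-agent systems with switching directed topologies, arXiv:1409.5519, 2014.

[5] D. Zheng, H. Zhang, and Q. Zheng, Consensus analysis of multi-agent systems under switching topologies by a topology-dependent average dwell time approach, *IET Control Theory and Applications*, vol. 11, 2017.

[6] G. Wen and W. X. Zheng, On constructing multiple Lyapunov functions for tracking control of multiple agents with switching topologies, *IEEE Trans. Automatic Control*, vol. 64, 2019.

[7] J. Qin, Q. Ma, X. Yu, and L. Wang, On synchronization of dynamical systems over directed switching topologies: An algebraic and geometric perspective, arXiv:1807.07840, 2018.

[8] M. E. Valcher and I. Zorzan, On the consensus of homogeneous multi-agent systems with arbitrarily switching topology, *Automatica*, vol. 84, 2017.

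[9] C. J. Ong and I. Canyakmaz, Consensus of homogeneous agents with general linear dynamics under switching communication networks, arXiv:2201.07532, 2022.

[10] A. Olshevsky and J. N. Tsitsiklis, On the nonexistence of quadratic Lyapunov functions for consensus algorithms, *IEEE Trans. Automatic Control*, vol. 53, 2008.

[11] F. Wirth, A converse Lyapunov theorem for linear parameter-varying and linear switching systems, *SIAM J. Control and Optimization*, vol. 44, 2005.

[12] M. Della Rossa and A. Tanwani, Converse Lyapunov results for stability of switched systems with average dwell-time, arXiv:2405.03560, 2024.

[13] A. Belovs and D. Yolcu, One-way ticket to Las Vegas and the quantum adversary, arXiv:2301.02003, 2023.

[14] J. S. Howland, Stationary scattering theory for time-dependent Hamiltonians, *Mathematische Annalen*, vol. 207, 1974.

[15] U. Grenander and G. Szegő, *Toeplitz Forms and Their Applications*, University of California Press, 1958.

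[16] J. S. Shamma, Robust stability with time-varying structured uncertainty, *IEEE Trans. Automatic Control*, vol. 39, 1994.

[17] V. I. Paulsen, Every completely polynomially bounded operator is similar to a contraction, *J. Functional Analysis*, vol. 55, 1984.

[18] O. M. Shalit and E. Shamovich, A spectral radius for matrices over an operator space, arXiv:2501.01325, 2025.

[19] M. A. Berger and Y. Wang, Bounded semigroups of matrices, *Linear Algebra and its Applications*, vol. 166, 1992.

[20] R. Bhatia, *Positive Definite Matrices*, Princeton University Press, 2007.
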